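# A Hahn–Banach proof of the Brézis–Haraux-type approximation for a monotone operator composed with a linear mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a continuous linear mapping between real Banach spaces and $T$ a $3^*$-monotone operator such that $T_A=A^*\circ T\circ A$ is of dense type. Boţ, Grad and Wanka proved that $R(T_A)$ and $A^*(R(T))$ have the same closure, and that the interior of the latter set lies in the range of Gossez's closure of $T_A$. We give a short, self-contained proof of this theorem. Both assertions come from one separation lemma, supplemented for the second by the uniform boundedness principle. No duality mapping, surjectivity theorem, conjugate function or compactness argument is used.

*Key words and phrases.* Monotone operator, dense type, Brézis–Haraux approximation, Hahn–Banach theorem

## 1 Introduction

The range of a sum of monotone operators can be much smaller than the sum of their ranges. Brézis and Haraux ([4]) found conditions under which, in a Hilbert space, the two sets have the same closure and the same interior. Their theorem was carried over to reflexive spaces by Reich ([13]) and Chu ([6]), and to compositions $A^*\circ T\circ A$ in such spaces by Pennanen ([11]); see Bùi ([5]) for a recent account. Without reflexivity, Riahi ([14]) treated sums and Boţ, Grad and Wanka ([2]) treated compositions, the resulting operator being assumed of dense type. The proof in [2] verifies the hypothesis of a lemma from [14], which carries the analytic work.

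The classical way to prove such a lemma goes back to [4]. One adds a small multiple of the duality mapping to the operator, solves the perturbed inclusion, estimates the solutions and passes to a weak or weak\* limit. This requires a surjectivity theorem, which for operators of dense type is due to Gossez ([8], see also [12]). Theorems of this kind can also be obtained from Fenchel duality for the Fitzpatrick function, following Simons and Zălinescu ([18]).

For maximal monotone operators of type (NI) there is a second way to the assertion about closures. It follows quickly from the Brøndsted–Rockafellar property ([9], see [1, Proposition 3.5]), or from the distance estimates of Voisei and Zălinescu ([20]) and Yang ([21]). Those results rest in turn on the theory of representative functions or of quasidensity, and the interiors require a further argument.

In this note we prove the main theorem of [2], under its original hypotheses, directly from the Hahn–Banach theorem and the uniform boundedness principle. The required point of the bidual graph is read off from a single linear functional, so no perturbed inclusion has to be solved and no limit of solutions has to be taken.

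The closest antecedent is Simons' method of convexifying a monotone graph and applying a minimax or Mazur–Orlicz theorem ([15], [16], [17]). The convexity inequality (3) below is classical and belongs to the circle of ideas around the Debrunner–Flor theorem ([7]). Perturbation by a multiple of the norm, instead of its square, appears in [19] and [1], and the use of uniform boundedness at interior points goes back to [4]. What we add is the form of the separation in Lemma 2. The convexified graph is enlarged by a ball of $X^*$, and the separating functional is then evaluated at the point of that ball which it itself determines. This handles closures and interiors at once.

Section 2 collects the definitions and two standard facts, with proofs. Section 3 contains the separation lemma and the proof of the theorem. Section 4 records the consequence for subdifferentials.

## 2 Preliminaries

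Throughout, $X$ and $Y$ are real Banach spaces and $A:X\to Y$ is linear and continuous, with adjoint $A^*$. We write $\|\cdot\|$ for all norms and $\hat y$ for the canonical image of $y\in X$ in $X^{**}$. Closures and interiors refer to the norm topology. The domain, range and graph of $S:X\to 2^{X^*}$ are denoted by $D(S)$, $R(S)$ and $G(S)$.

A set $G\subseteq X\times X^*$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ for all $(x,x^*),(y,y^*)\in G$, and an operator is monotone if its graph is. The same terminology is used in $X^{**}\times X^*$, and maximality refers to inclusion of graphs. A pair $(x^{**},x^*)\in X^{**}\times X^*$ is *monotonically related* to $G$ if
$$\langle \hat y-x^{**},\,y^*-x^*\rangle\ge0\qquad\forall (y,y^*)\in G.$$

**Definition 1.** ([8]) The *closure* $\overline S:X^{**}\to2^{X^*}$ of a monotone operator $S:X\to2^{X^*}$ has as its graph the pairs $(y^{**},y^*)$ for which some net $(y_i,y_i^*)$ in $G(S)$ satisfies
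$$\hat y_i\to y^{**}\ \text{weak*},\qquad \|y_i\|\to\|y^{**}\|,\qquad \|y_i^*-y^*\|\to0.$$
The operator $S$ is of *dense type* if $\overline S$ is maximal monotone.

**Definition 2.** ([4]) A monotone operator $T:Y\to2^{Y^*}$ is *$3^*$-monotone* if
$$\inf_{(s,s^*)\in G(T)}\langle s^*-z^*,s-z\rangle>-\infty\qquad\forall z\in D(T),\ \forall z^*\in R(T).$$

The next statement contains everything we need about operators of dense type.

**Proposition 1.** (cf. [8]) *Let $S:X\to2^{X^*}$ be of dense type. Then $G(S)\neq\emptyset$, $R(\overline S)\subseteq\operatorname{cl}(R(S))$, and every pair monotonically related to $G(S)$ belongs to $G(\overline S)$.*

*Proof.* The empty set is not maximal monotone, and the inclusion of ranges is immediate from Definition 1. Let $(x^{**},x^*)$ be monotonically related to $G(S)$, and let $(y^{**},y^*)\in G(\overline S)$ be approximated by a net as in Definition 1. The net $(y_i)$ is eventually bounded and $y_i^*\to y^*$ in norm, so
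$$\langle y^{**}-x^{**},y^*-x^*\rangle=\lim_i\,\langle\hat y_i-x^{**},y_i^*-x^*\rangle\ge0.$$
The maximality of $\overline S$ gives $(x^{**},x^*)\in G(\overline S)$. □

We use the Hahn–Banach theorem in the following form.

**Lemma 1.** (Mazur–Orlicz, [10]) *Let $p$ be a real-valued sublinear functional on a real vector space, and let $K$ be a nonempty convex set on which $p\ge0$. Then there is a linear functional $\ell\le p$ such that $\ell\ge0$ on $K$.*

*Proof.* The formula $q(z)=\inf\{p(z+\lambda k):\lambda\ge0,\ k\in K\}$ defines a sublinear functional with $-p(-z)\le q(z)\le p(z)$. By the Hahn–Banach theorem there is a linear $\ell\le q$. For $k\in K$ we have $\ell(-k)\le q(-k)\le0$. □

## 3 Approximation of the range of the composed operator

We begin with the separation lemma. It will be applied with $r=0$ for the closures and with $\varepsilon=0$ for the interiors.

**Lemma 2.** *Let $G\subseteq X\times X^*$ be nonempty and monotone, and suppose that for some $r,c\ge0$*
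$$\langle y^*,y\rangle\ge r\|y\|-c\qquad\forall(y,y^*)\in G.\tag{1}$$
*Let $\varepsilon\ge0$ satisfy $r+\varepsilon>0$, and put $\rho=c/(r+\varepsilon)$. Then there is a pair $(x^{**},x^*)$, monotonically related to $G$, with $\|x^*\|\le\varepsilon$ and $\|x^{**}\|\le\rho$.*

*Proof.* Let $C\subseteq X\times X^*\times\mathbb R$ be the convex hull of the triples $(y,y^*,\langle y^*,y\rangle)$ with $(y,y^*)\in G$. Take a point $(v,v^*,t)=\sum_i\lambda_i(y_i,y_i^*,\langle y_i^*,y_i\rangle)$ of $C$. By (1) and the convexity of the norm,
$$t\ge r\|v\|-c,\tag{2}$$
and by monotonicity
$$t-\langle v^*,v\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle y_i^*-y_j^*,y_i-y_j\rangle\ge0.\tag{3}$$

We claim that the sublinear functional $p(v,v^*,t)=t+\varepsilon\|v\|+\rho\|v^*\|$ is nonnegative on the convex set
$$K=\{(v,v^*-u^*,t):(v,v^*,t)\in C,\ \|u^*\|\le\varepsilon\}.$$
Indeed, if $\|v\|\ge\rho$, then (2) gives $t+\varepsilon\|v\|\ge(r+\varepsilon)\rho-c=0$. If $\|v\|\le\rho$, then (3) gives
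$$t\ge\langle u^*,v\rangle+\langle v^*-u^*,v\rangle\ge-\varepsilon\|v\|-\rho\|v^*-u^*\|.$$

Lemma 1 now provides a linear functional $\ell\le p$ that is nonnegative on $K$. Restricting the inequality $\ell\le p$ to each of the three factors shows that
$$\ell(v,v^*,t)=t-\langle x^*,v\rangle-\langle x^{**},v^*\rangle,\qquad\text{where }\|x^*\|\le\varepsilon,\ \|x^{**}\|\le\rho.$$
In particular, $u^*=x^*$ is an admissible choice in the definition of $K$. Hence, for every $(y,y^*)\in G$,
$$0\le\ell\big(y,\,y^*-x^*,\,\langle y^*,y\rangle\big)=\langle\hat y-x^{**},y^*-x^*\rangle.\qquad\square$$

We can now prove the theorem of Boţ, Grad and Wanka.

**Theorem 1.** ([2, Theorem 1]) *Let $T:Y\to2^{Y^*}$ be $3^*$-monotone and assume that $T_A=A^*\circ T\circ A$ is of dense type. Then*

(i) $\operatorname{cl}(A^*(R(T)))=\operatorname{cl}(R(T_A))$,

(ii) $\operatorname{int}(R(T_A))\subseteq\operatorname{int}(A^*(R(T)))\subseteq\operatorname{int}(R(\overline{T_A}))$.

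*Proof.* Put $W=A^*(R(T))$. Since $R(T_A)\subseteq W$, it suffices to show that $W\subseteq\operatorname{cl}(R(T_A))$ and $\operatorname{int}(W)\subseteq R(\overline{T_A})$.

Fix $x_0\in D(T_A)$, so that $Ax_0\in D(T)$. If $w^*=A^*z^*$ with $z^*\in R(T)$, and $y^*=A^*s^*$ with $s^*\in T(Ay)$, then
$$\langle y^*-w^*,y-x_0\rangle=\langle s^*-z^*,Ay-Ax_0\rangle.$$
By $3^*$-monotonicity we conclude that
$$\inf_{(y,y^*)\in G(T_A)}\langle y^*-w^*,y-x_0\rangle>-\infty\qquad\forall w^*\in W.\tag{4}$$

Now fix $w^*\in W$ and consider the nonempty monotone set $G=G(T_A)-(x_0,w^*)$. By (4) there is $c\ge0$ such that $\langle y^*,y\rangle+c\ge1$ on $G$. By Proposition 1,
$$(x^{**},x^*)\ \text{monotonically related to }G\quad\Longrightarrow\quad w^*+x^*\in R(\overline{T_A})\subseteq\operatorname{cl}(R(T_A)).\tag{5}$$

(i) Apply Lemma 2 with $r=0$ and any $\varepsilon>0$. By (5), the distance from $w^*$ to $R(T_A)$ is at most $\varepsilon$. Thus $w^*\in\operatorname{cl}(R(T_A))$.

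(ii) Suppose that $w^*\in\operatorname{int}(W)$. Given $u^*\in X^*$, choose $\delta>0$ with $w^*+\delta u^*\in W$. Applying (4) to this point, we find $c'\ge0$ such that
$$\delta\langle u^*,y\rangle\le\langle y^*,y\rangle+c'\le(1+c')\big(\langle y^*,y\rangle+c\big)\qquad\forall(y,y^*)\in G.$$
Hence every $u^*\in X^*$ is bounded above on the set
$$\Big\{\frac{y}{\langle y^*,y\rangle+c}:(y,y^*)\in G\Big\}.$$
By the uniform boundedness principle this set is norm bounded, which means that (1) holds for some $r>0$. Lemma 2 with $\varepsilon=0$ yields a pair $(x^{**},0)$ monotonically related to $G$, and (5) gives $w^*\in R(\overline{T_A})$. □

*Remark 1.* The theorem implies the same statement for weak\* closures and interiors. Sets with equal norm closures have equal weak\* closures, and a weak\* open subset of $W$ is norm open, hence contained in $R(\overline{T_A})$.

*Remark 2.* For $Y=X\times X$, $Ax=(x,x)$ and $T(y,z)=T_1(y)\times T_2(z)$ one has $T_A=T_1+T_2$ and $A^*(R(T))=R(T_1)+R(T_2)$. As observed in [2], this choice recovers Riahi's theorem for two $3^*$-monotone operators whose sum is of dense type.

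**Corollary 1.** ([2]) *Let $X$ be reflexive, $T$ be $3^*$-monotone and $T_A$ be maximal monotone. Then $R(T_A)$ and $A^*(R(T))$ have the same closure and the same interior.*

*Proof.* Identify $X^{**}$ with $X$. The limit argument in Proposition 1 shows that every point of $G(\overline{T_A})$ is monotonically related to $G(T_A)$. By maximality $\overline{T_A}=T_A$, so $T_A$ is of dense type and Theorem 1 applies. □

## 4 The range of the subdifferential of a composed function

For completeness we deduce the statement on subdifferentials, along the lines of [2]. This uses one further result, which played no role above. By [8, Théorème 3.1], if $g$ is a proper convex lower semicontinuous function on $X$, then $\partial g$ is of dense type and $R(\overline{\partial g})=D(\partial g^*)$. Here $g^*$ is the conjugate of $g$, and $\partial g^*$ takes its values in $X^{**}$.

**Theorem 2.** (cf. [2, Theorem 2]) *Let $f$ be a proper convex lower semicontinuous function on $Y$ such that $f\circ A$ is proper and $\partial(f\circ A)=A^*\circ\partial f\circ A$. Then*

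(i) $\operatorname{cl}(A^*(R(\partial f)))=\operatorname{cl}(R(\partial(f\circ A)))$,

(ii) $\operatorname{int}(R(\partial(f\circ A)))\subseteq\operatorname{int}(A^*(R(\partial f)))\subseteq\operatorname{int}(D(\partial(f\circ A)^*))$.

*Proof.* Let $z\in D(\partial f)$ and $z^*\in R(\partial f)$, so that $f(z)$ and $f^*(z^*)$ are finite. For $(s,s^*)\in G(\partial f)$ we have
$$\langle s^*-z^*,s-z\rangle\ge f(s)-f(z)-\langle z^*,s-z\rangle\ge\langle z^*,z\rangle-f(z)-f^*(z^*).$$
Thus $\partial f$ is $3^*$-monotone. Apply Theorem 1 to $T=\partial f$, using the quoted result for $g=f\circ A$. □

*Remark 3.* For $f$ and $f\circ A$ proper, convex and lower semicontinuous, the chain rule assumed in Theorem 2 holds whenever $(A^*\times\mathrm{id}_{\mathbb R})(\operatorname{epi}f^*)$ is weak\* closed in $X^*\times\mathbb R$ ([3]). This is the constraint qualification imposed in [2].
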